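# MINIMAX CONFIDENCE SETS WITH AND WITHOUT LOSS EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A confidence set may be called minimax because it minimizes the largest expected size at level $1-\alpha$, or because it is minimax for a linear combination of size and coverage. Casella and Hwang (1991) connected these notions under a hypothesis on the minimax rules for the linear loss. For randomized procedures in dominated models with finite minimax size, we give an equivalence criterion without that hypothesis, and we characterize the hypothesis through least favorable priors. For a $p$-variate normal mean with unknown variance, with volume measured in units of $\sigma^p$, we find all Borel parameter sets on which the usual sphere $|\theta-x|\le cs$ is minimax in each sense. If the mean is unrestricted and $\sigma\in[\sigma_1,\sigma_2]$, the sphere is minimax at its level exactly when $\sigma_2^2/\sigma_1^2\ge 1+c^2/\nu$, where $\nu$ is the number of degrees of freedom of $s^2$. Below this threshold we give an explicit minimax sphere. On these parameter sets the hypothesis of Casella and Hwang fails for every weight and level, unless $\sigma_1=\sigma_2$.

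*Key words and phrases:* Confidence sets, least favorable prior, minimax estimation, restricted parameter space, unknown variance.

## 1. Introduction

A set estimator should be small and should cover the parameter often. These aims can be reconciled by fixing the confidence level and minimizing the largest expected size, which leads to $\alpha$-minimax procedures. They can also be merged into the loss $k\cdot\text{size}-\text{coverage}$, which leads to $k$-minimax procedures. The first formulation is the one used in practice, while the second has simple Bayes rules.

Casella and Hwang (1991, Theorem 2.1) gave a criterion for a $k$-minimax procedure to be $\alpha$-minimax. They assumed that some $k$-minimax procedure approaches its largest size and its smallest coverage, $1-\alpha$, along a single sequence of parameters. They then proved that the usual sphere for a normal mean with unknown variance is minimax in both senses on the full parameter space (their Theorems 3.3 and 3.4).

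This paper strengthens both parts of that work. We remove the hypothesis from the equivalence criterion and identify it with a coincidence of two least favorable priors. We then determine exactly which parameter sets make the usual sphere minimax. The answer involves the number $\rho=(1+c^2/\nu)^{1/2}$. Roughly, $\alpha$-minimaxity requires two standard deviations in the ratio $\rho$, each available over a large ball of means, whereas $k$-minimaxity requires arbitrarily long geometric progressions with that ratio. Thus the sphere can be $\alpha$-minimax in problems where no linear loss of this form can show it.

The link between the two formulations goes back to Blyth (1951). Linear losses were used by Joshi (1969), and a randomly weighted version by Cohen and Sackrowitz (1984). Hooper (1982) treated invariant sets of smallest expected measure. Evans, Hansen and Stark (2005) developed Bayes–minimax duality for the constrained problem and applied it to bounded means; our Theorem 2.1 uses the same kind of duality. For a single loss, Marchand and Strawderman (2012) gave a sufficient condition for a restriction to preserve minimaxity. It asks that transformed copies of the restricted space exhaust the full space, which cannot happen when $\sigma$ is bounded away from zero and infinity. Leeb and Kabaila (2017) proved that the usual sphere is admissible for $p\le2$ when volumes are compared conditionally on $s$.

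Three classical ideas enter the proofs. Comparing two different variances is a device of Lehmann and Stein (1948) for testing Student's hypothesis. Our averaging over translations is of Hunt–Stein type (Kiefer (1957)). The closure argument in the Appendix follows the Tauberian method of Wiener (1932).

Section 2 treats general dominated models. Section 3 contains the classification for the normal mean and its consequences for bounded variances. The necessity half of the classification is proved in the Appendix.

## 2. Equivalence and Duality

Let the sample space $\mathcal X$ and the parameter space $\Omega$ be nonempty standard Borel spaces. Suppose $X$ has a jointly Borel density $f_\gamma(x)$, $\gamma\in\Omega$, with respect to a $\sigma$-finite measure. The quantity of interest is a Borel function $\theta(\gamma)\in R^p$. A *procedure* is a Borel function $\lambda:\mathcal X\times R^p\to[0,1]$, where $\lambda(x,t)$ is the probability of including $t$ when $x$ is observed. Given a Borel weight $\varphi\ge0$, its coverage and expected size are

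$$P_\gamma(\lambda)=E_\gamma\lambda(X,\theta(\gamma)),\qquad v_\gamma(\lambda)=E_\gamma\Big[\varphi(X,\gamma)\int\lambda(X,t)\,dt\Big].$$

Write $P_*=\inf_\gamma P_\gamma$, $v^*=\sup_\gamma v_\gamma$ and $R_k(\gamma,\lambda)=kv_\gamma(\lambda)-P_\gamma(\lambda)$. Throughout, $0<\alpha<1$ and $k>0$.

**Definition 2.1.** Let
$$V(\alpha)=\inf\{v^*(\lambda):P_*(\lambda)\ge1-\alpha\},\qquad M_k=\inf_\lambda\sup_\gamma R_k(\gamma,\lambda).$$
Procedures attaining these infima are called *$\alpha$-minimax* and *$k$-minimax*, and form the classes $\mathcal G_\alpha$ and $\mathcal G_k$. The class $\mathcal G^*$ consists of the procedures for which $v_{\gamma_n}\to v^*$ and $P_{\gamma_n}\to P_*=1-\alpha$ along some sequence $\gamma_n$.

The hypothesis of Casella and Hwang is $\mathcal G_k\cap\mathcal G^*\ne\emptyset$. To see what it means, we allow size and coverage to be evaluated at different parameters.

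**Definition 2.2.** The *split risk* of $\lambda$ at $(\gamma,\gamma')$ is $kv_\gamma(\lambda)-P_{\gamma'}(\lambda)$. Its minimax value, and its Bayes value for a pair of priors on $\Omega$, are
$$\tilde M_k=\inf_\lambda\{kv^*(\lambda)-P_*(\lambda)\},\qquad b_k(\pi,\mu)=\inf_\lambda\Big\{k\int v_\gamma(\lambda)\,d\pi-\int P_\gamma(\lambda)\,d\mu\Big\}.$$

Clearly
$$M_k\le\tilde M_k\le kV(\alpha)-(1-\alpha).\tag{2.1}$$

A Lebesgue null set of values of $t$ can be included in every confidence set at no cost in size. The next lemma lets us use this fact. Call a prior *regular* if it gives $\theta(\gamma)$ an absolutely continuous law.

**Lemma 2.1.** *If no regular prior is concentrated on the Borel set $E\subset\Omega$, then $\theta(E)$ lies in a Borel set of Lebesgue measure zero.*

**Proof.** The set $\theta(E)$ is analytic, hence Lebesgue measurable. By the Jankov–von Neumann theorem (Kechris (1995), Theorem 18.1), the map $\theta:E\to\theta(E)$ has a universally measurable right inverse. If $\theta(E)$ had positive measure, this inverse would carry an absolutely continuous law on $\theta(E)$ to a regular prior on $E$. ∎

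**Theorem 2.1.** (a) *The classes $\mathcal G_\alpha$ and $\mathcal G_k$ are nonempty, and*
$$M_k=\sup_\pi b_k(\pi,\pi),\qquad \tilde M_k=\sup_{\pi,\mu}b_k(\pi,\mu).$$

(b) *Suppose $V(\alpha)>0$ and $V(\alpha')<\infty$ for some $\alpha'<\alpha$. Then $\tilde M_k=kV(\alpha)-(1-\alpha)$ for some $k>0$. For such $k$, a procedure is $\alpha$-minimax if and only if it is minimax for the split risk and has $P_*=1-\alpha$.*

**Proof.** (a) Modulo null sets, the procedures form a weak\* compact convex subset of $L^\infty(\mathcal X\times R^p)$. Write $\mu=\mu_a+\mu_s$ according to the Lebesgue decomposition of the law of $\theta(\gamma)$, and put
$$F_{\pi,\mu}(\lambda)=k\int v_\gamma(\lambda)\,d\pi-\int P_\gamma(\lambda)\,d\mu_a-\mu_s(\Omega).$$
This depends only on the equivalence class of $\lambda$ and is affine in $(\pi,\mu)$. Truncating the size term shows that it is an increasing limit of weak\* continuous affine functions of $\lambda$. Its minimum is $b_k(\pi,\mu)$, because we may set $\lambda=1$ on the null set of $t$ that carries the singular part.

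The minimax theorem (Fan (1953)) allows $\min$ and $\sup$ to be interchanged for a convex family of continuous affine functions on a compact convex set. Apply it to the continuous affine functions lying below some $F_{\pi,\mu}$. This gives
$$\min_\lambda\sup F_{\pi,\mu}(\lambda)=\sup b_k(\pi,\mu),\tag{2.2}$$
where the suprema are either both over all pairs or both over pairs with $\mu=\pi$.

In the second case, let $\lambda$ attain the common value $M$, and note that $M\le M_k$. Point masses give $kv_\gamma(\lambda)-1\le M$ for every $\gamma$. No regular prior is concentrated on $\{\gamma:R_k(\gamma,\lambda)>M\}$. Setting $\lambda=1$ on the null set from Lemma 2.1 therefore makes $R_k\le M$ everywhere. Hence $M=M_k$ and $\mathcal G_k\neq\emptyset$.

In the first case, the left side of (2.2) is $kv^*(\lambda)-P_0$, where $P_0=\inf_\mu\{\int P_\gamma(\lambda)\, d\mu_a+\mu_s(\Omega)\}\le1$. The same repair, applied to $\{\gamma:P_\gamma<P_0\}$, gives $P_*\ge P_0$. So the common value is at least $\tilde M_k$, and the reverse inequality is immediate.

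To obtain a member of $\mathcal G_\alpha$, minimize the lower semicontinuous function $v^*$ subject to $\int P_\gamma\,d\mu\ge1-\alpha$ for all regular $\mu$, and repair in the same way.

(b) Mixing procedures shows that $V$ is convex on $[0,1]$. It is finite near $\alpha$, and $V(1)=0<V(\alpha)$. Hence it has a negative subgradient $-1/k$ at $\alpha$, and
$$\tilde M_k=\inf_{0\le\beta\le1}\{kV(\beta)-(1-\beta)\}=kV(\alpha)-(1-\alpha).$$
An $\alpha$-minimax procedure has $kv^*-P_*\le\tilde M_k$. Equality must hold, and it forces $P_*=1-\alpha$. The converse is immediate. ∎

Under the mild conditions of (b), then, the split risk always recovers the constrained problem. For the ordinary linear risk, define the gap
$$\Delta_k=kV(\alpha)-(1-\alpha)-M_k\ \ge0.$$
For a procedure with $P_*\ge1-\alpha$ and $v^*<\infty$, define the defect
$$d_k(\lambda)=\inf_\gamma\{k(v^*-v_\gamma)+P_\gamma-(1-\alpha)\}\ \ge0.$$
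The defect is zero exactly when $\lambda\in\mathcal G^*$.

**Theorem 2.2.** *Suppose $V(\alpha)<\infty$.*

(a) *A procedure $\lambda\in\mathcal G_\alpha\cup\mathcal G_k$ with $P_*\ge1-\alpha$ belongs to both classes if and only if $d_k(\lambda)=\Delta_k$.*

(b) *The following are equivalent:*

1. $\mathcal G_k\cap\mathcal G^*\ne\emptyset$;
2. $\Delta_k=0$;
3. $\mathcal G_\alpha=\mathcal G_k\cap\mathcal G^*$;
4. $\sup_\pi b_k(\pi,\pi)=\sup_{\pi,\mu}b_k(\pi,\mu)=kV(\alpha)-(1-\alpha)$.

**Proof.** Members of either class have $v^*<\infty$. Whenever $P_*\ge 1-\alpha$ and $v^*<\infty$,
$$k\{v^*(\lambda)-V(\alpha)\}+\Delta_k=\{\sup_\gamma R_k(\gamma,\lambda)-M_k\}+d_k(\lambda),\tag{2.3}$$
since both sides equal $kv^*-(1-\alpha)-M_k$. All four terms are nonnegative. This proves (a), and shows that 1 implies 2 and that 2 implies 3. Statement 3 implies 1 because $\mathcal G_\alpha\ne\emptyset$. The equivalence of 2 and 4 follows from (2.1) and Theorem 2.1(a). ∎

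**Remark.** Theorems 2.1 and 2.2 of Casella and Hwang (1991) are the case $\Delta_k=0$ of (2.3), an identity that also holds within the nonrandomized procedures. By statement 4, their hypothesis requires that the priors least favorable for size and for coverage can be taken equal. This fails in simple normal problems, as we now show.

## 3. The Normal Mean with Unknown Variance

Let $X\sim N_p(\theta,\sigma^2I)$ and $\nu S^2/\sigma^2\sim\chi^2_\nu$ be independent, with $p,\nu\ge1$. The parameter $\gamma=(\theta,\sigma)$ ranges over a nonempty Borel set $\Omega\subset R^p\times(0,\infty)$. Both coverage and size are evaluated on $\Omega$, and $\varphi=\sigma^{-p}$. Write $g_\sigma(s)$ for the density of $S$, $f_\sigma(y,s)$ for that of $(X-\theta,S)$, and $\omega_p$ for the volume of the unit ball.

The usual sphere is
$$C^0=\{\theta:|\theta-x|\le cs\},\qquad P(F_{p,\nu}\le c^2/p)=1-\alpha .$$
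Its expected size is a constant $v_0$. Put
$$\rho=(1+c^2/\nu)^{1/2},\qquad k_0=(2\pi)^{-p/2}\rho^{-(p+\nu)}.$$
The weight $k_0$ is the one found by Casella and Hwang.

**Definition 3.1.** For $\tau>0$ and $0<\epsilon<1$, let
$$\Theta_\epsilon(\tau)=\{\theta:(\theta,\sigma)\in\Omega\text{ for some }\sigma\text{ with }|\log(\sigma/\tau)|<\epsilon\}.$$
Let $\Theta^+_\epsilon(\tau)$ be the set of points at distance less than $\epsilon\tau$ from $\Theta_\epsilon(\tau)$. A subset of $R^p$ is *$(\epsilon,\tau)$-full* if it covers a fraction at least $1-\epsilon$ of the volume of some ball of radius at least $\tau/\epsilon$.

These sets are analytic, hence Lebesgue measurable. Consider two conditions on $\Omega$.

**(A)** For every $\epsilon$ there is a $\tau$ such that $\Theta^+_\epsilon(\tau)\cap\Theta_\epsilon(\rho\tau)$ is $(\epsilon,\tau)$-full.

**(K)** For every $\epsilon$ and every $m\ge1$ there is a $\tau$ such that $\bigcap_{j=1}^m\Theta_\epsilon(\rho^j\tau)$ is $(\epsilon,\tau)$-full.

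**Theorem 3.1.** (a) *$C^0$ is $\alpha$-minimax on $\Omega$ if and only if* (A) *holds. If* (A) *fails, some nonrandomized procedure has both $P_*>1-\alpha$ and $v^*<v_0$.*

(b) *$C^0$ is $k$-minimax on $\Omega$ if and only if $k=k_0$ and* (K) *holds.*

(c) *Under* (A), *$\mathcal G_k\cap\mathcal G^*\ne\emptyset$ if and only if $k=k_0$ and* (K) *holds.*

The proof uses a reduction to translation invariant procedures $\bar\lambda(x-t,s)$. Their coverage and size are
$$\bar P(\sigma)=\iint\bar\lambda(y,s)f_\sigma(y,s)\,dy\,ds,\qquad \bar v(\sigma)=\sigma^{-p}\iint\bar\lambda(y,s)g_\sigma(s)\,dy\,ds .$$
Fix $\epsilon_i\to0$, numbers $\tau_i>0$, and balls $B_i$ whose radii divided by $\tau_i$ tend to infinity. Say that a level $\sigma>0$ is *filled* if the fraction of $B_i$ covered by $\Theta_{\epsilon_i}(\sigma\tau_i)$ tends to one. Say that it is *nearly filled* if this holds for $\Theta^+_{\epsilon_i}(\sigma\tau_i)$. A filled level is nearly filled.

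**Lemma 3.1.** *For every procedure $\lambda$ there is a translation invariant procedure $\bar\lambda$ such that $\bar v(\sigma)\le v^*(\lambda)$ at every nearly filled level, and*
$$\bar P(\sigma)\ge P_*(\lambda),\qquad k\bar v(\sigma)-\bar P(\sigma)\le\sup_\Omega R_k(\gamma,\lambda)$$
*at every filled level.*

**Proof.** For each $i$, change location and scale so that $\tau_i=1$ and $B_i$ is centered at zero. This preserves coverage and size, and turns $\lambda$ and $\Omega$ into $\lambda_i$ and $\Omega_i$. Let $\bar\lambda_i(y,s)$ be the average of $\lambda_i(t+y,s,t)$ over $t\in B_i$. Pass to a subsequence along which $\bar\lambda_i$ has a weak\* limit $\bar\lambda$. The average of $P_{\theta,\sigma}(\lambda_i)$ over $\theta\in B_i$ then tends to $\bar P(\sigma)$.

Fix $L$ and put $W_{i,\theta}=\int_{|t-\theta|\le L}\lambda_i(X,S,t)\,dt$, which is at most $\omega_pL^p$. Substitute $t=\theta+z$ and $x=t+y$. A shift by $z$ with $|z|\le L$ changes averages over $B_i$ by $o(1)$, uniformly. Hence the average of $\sigma^{-p}E_{\theta,\sigma}W_{i,\theta}$ over $\theta\in B_i$ tends to
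$$\sigma^{-p}\iint\bar\lambda(y,s)\int_{|z|\le L}f_\sigma(y+z,s)\,dz\,dy\,ds .$$
This increases to $\bar v(\sigma)$ as $L\to\infty$.

At a nearly filled level, all but a vanishing fraction of the points $\theta\in B_i$ have a neighbor $\gamma'=(\theta',\sigma')\in\Omega_i$ with $|\theta'-\theta|<\epsilon_i\sigma$ and $|\log(\sigma'/\sigma)|<\epsilon_i$. The two sampling distributions are $o(1)$ apart in total variation, uniformly in $\theta$. Therefore
$$\sigma^{-p}E_{\theta,\sigma}W_{i,\theta}\le v_{\gamma'}(\lambda_i)+o(1).$$
At a filled level we may take $\theta'=\theta$, and then also $P_{\theta,\sigma}(\lambda_i)=P_{\gamma'}(\lambda_i)+o(1)$. Bound the quantities at $\gamma'$ by their extremes over $\Omega_i$, average over $\theta$, and let $i\to\infty$ and then $L\to\infty$. ∎

**Proof of Theorem 3.1.** For $r\ge1$, direct calculation gives
$$f_{r\sigma}(y,s)=(2\pi)^{-p/2}r^{-(p+\nu)}\sigma^{-p}g_\sigma(s)\exp\Big\{\frac{\nu(r^2-1)s^2-|y|^2}{2r^2\sigma^2}\Big\}.\tag{3.1}$$
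Taking $r=\rho$, we see that $f_{\rho\sigma}\ge k_0\sigma^{-p}g_\sigma$ exactly when $|y|\le cs$. So $C^0$ minimizes $k_0\bar v(\sigma)-\bar P(\rho\sigma)$, and every translation invariant procedure satisfies
$$k_0\bar v(\sigma)-\bar P(\rho\sigma)\ge k_0v_0-(1-\alpha)\qquad(\sigma>0).\tag{3.2}$$

Under (A), we can arrange that level $1$ is nearly filled and level $\rho$ is filled. If $P_*(\lambda)\ge1-\alpha$, Lemma 3.1 and (3.2) give $v^*(\lambda)\ge\bar v(1)\ge v_0$. Thus $C^0$ is $\alpha$-minimax.

Under (K), fix $m$ and arrange that the levels $\rho,\dots,\rho^m$ are filled. For any $\lambda$ and $1\le j\le m$,
$$\sup_\Omega R_{k_0}(\gamma,\lambda)\ge k_0\bar v(\rho^j)-\bar P(\rho^j)\ge k_0v_0-(1-\alpha)+\bar P(\rho^{j+1})-\bar P(\rho^j).$$
Averaging over $j$ gives the lower bound $k_0v_0-(1-\alpha)-1/m$. As $m$ is arbitrary, $C^0$ is $k_0$-minimax.

The remaining assertions of (a) and (b) are Theorem A1 of the Appendix. For (c), note that (A) gives $V(\alpha)=v_0$. Then $\Delta_k=0$ exactly when $C^0$ is $k$-minimax, so (b) and Theorem 2.2 apply. ∎

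Condition (K) holds on the full parameter space. By the Lebesgue density theorem, it also holds on $\Theta\times(0,\sigma_2]$ whenever $\Theta$ has positive measure. Condition (K) implies (A), and both fail on $\{|\theta|\le K\sigma\}$ for any constant $K$.

From now on let $\Omega=\Theta\times\Sigma$, where $\Theta$ and $\Sigma$ are Borel and *$\Theta$ contains arbitrarily large balls*. Then $\Theta_\epsilon(\tau)$ is either $\Theta$ or empty, and the conditions become the following.

- (A) holds exactly when $\rho$ lies in the closure of $\{\sigma'/\sigma:\sigma,\sigma'\in\Sigma\}$.
- (K) holds exactly when $\Sigma$ contains arbitrarily long geometric progressions with ratio $\rho$, up to arbitrarily small relative errors.

Thus $\Sigma=\{1,\rho\}$ suffices for $\alpha$-minimaxity and $\Sigma=\{1,\rho,\rho^2,\dots\}$ for $k_0$-minimaxity. When $\Sigma$ is a compact interval, the constrained problem can be solved on both sides of the threshold.

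**Theorem 3.2.** *Let $\Theta$ contain arbitrarily large balls, let $\Sigma=[\sigma_1,\sigma_2]\subset(0,\infty)$, and put $r=\sigma_2/\sigma_1$. If $r\ge\rho$, then $C^0$ is $\alpha$-minimax. If $r<\rho$, an $\alpha$-minimax set is*
$$C^r=\{\theta:|\theta-x|^2\le \ell\sigma_2^2+\nu(r^2-1)s^2\},$$
*where $\ell>0$ solves $P\{\chi^2_p\le\ell+(r^2-1)\chi^2_\nu\}=1-\alpha$ for independent $\chi^2_p$ and $\chi^2_\nu$. In that case*
$$V(\alpha)=\omega_pE\{\ell r^2+(r^2-1)\chi^2_\nu\}^{p/2}<v_0 .$$

**Proof.** The first assertion follows from Theorem 3.1(a). Let $r<\rho$. The probability defining $\ell$ is less than $1-\alpha$ at $\ell=0$, so there is a unique positive solution. The coverage and size of $C^r$ at $\sigma$ are
$$P\{\chi^2_p\le\ell\sigma_2^2/\sigma^2+(r^2-1)\chi^2_\nu\}\quad\text{and}\quad\omega_pE\{\ell\sigma_2^2/\sigma^2+(r^2-1)\chi^2_\nu\}^{p/2}.$$
Both decrease in $\sigma$. Hence $P_*=1-\alpha$ is attained at $\sigma_2$, and $v^*$ is attained at $\sigma_1$.

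By (3.1), $C^r$ minimizes $k'\bar v(\sigma_1)-\bar P(\sigma_2)$ among translation invariant procedures, where $k'=(2\pi)^{-p/2}r^{-(p+\nu)}e^{-\ell/2}$. Apply Lemma 3.1 with $\tau_i=1$ and $B_i\subset\Theta$, so that every level in $\Sigma$ is filled. It gives $v^*(\lambda)\ge v^*(C^r)$ whenever $P_*(\lambda)\ge1-\alpha$. The strict inequality follows from Theorem 3.1(a). ∎

**Remark.** As $r$ runs from $1$ to $\rho$, $C^r$ passes from the known-variance sphere to $C^0$. For Student's 95% interval, $\rho\approx1.25$ when $\nu=9$ and $\rho\approx1.07$ when $\nu=30$. With 30 degrees of freedom, knowing that $1\le\sigma\le1.07$ therefore permits no reduction in the largest expected length, measured in units of $\sigma$.

The last result shows that Theorem 3.2 cannot be obtained from the equivalence theorem of Casella and Hwang when $\sigma_1<\sigma_2$.

**Theorem 3.3.** *Let $\Theta$ contain arbitrarily large balls, and let $\Sigma\subset(0,\infty)$ be compact with at least two points. Then $\mathcal G_k\cap\mathcal G^*=\emptyset$ for every $k$ and $\alpha$.*

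**Proof.** Suppose not, so that $M_k=kV-(1-\alpha)$ with $V=V(\alpha)$. Applying Lemma 3.1 to an $\alpha$-minimax procedure gives $\bar\lambda$ with $\bar v\le V$ and $\bar P\ge1-\alpha$ on $\Sigma$. Hence $M_k$ is also the minimax risk among translation invariant procedures. For a prior $\pi$ on $\Sigma$, put
$$H_\pi(y,s)=\int\sigma^{-p}g_\sigma(s)\{(2\pi)^{-p/2}e^{-|y|^2/2\sigma^2}-k\}\,\pi(d\sigma).$$
The argument for (2.2) gives $M_k=\sup_\pi\{-\iint H_\pi^+\,dy\,ds\}$. The supremum is attained, by weak compactness and dominated convergence, since $H_\pi^+\le\sup_{\Sigma}f_\sigma$.

For a maximizing $\pi$, the procedure $\bar\lambda$ is Bayes. It equals the indicator of $\{H_\pi>0\}$ almost everywhere, and $\bar v=V$ and $\bar P=1-\alpha$ hold $\pi$-almost everywhere. As $\bar P>0$, we must have $k=(2\pi)^{-p/2}e^{-z^2/2}$ for some $z>0$.

Let $a\le a'$ be the smallest and largest points of the support of $\pi$. Then $\{H_\pi>0\}=\{|y|<R(s)\}$ with $za\le R(s)\le za'$, and both inequalities are strict if $a<a'$. Since $R$ is bounded, $\bar v$ is continuous, so $\bar v(a)=\bar v(a')=V$.

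If $a<a'$, this contradicts $\bar v(a)>\omega_pz^p>\bar v(a')$. If $a=a'$, the radius is constant. Then $\bar v\le\bar v(a)$ forces $\sigma\ge a$ on $\Sigma$, while $\bar P\ge\bar P(a)$ forces $\sigma\le a$. So $\Sigma$ is a single point, again a contradiction. ∎

## Appendix: Necessity of Conditions (A) and (K)

**Theorem A1.** *If no nonrandomized procedure has both $P_*>1-\alpha$ and $v^*<v_0$, then* (A) *holds. If $C^0$ is $k$-minimax, then $k=k_0$ and* (K) *holds.*

We first perturb the boundary of $C^0$. If no perturbation helps, two mixtures on the boundary must nearly coincide, and deconvolving them gives the geometric conditions.

Let $Z\sim N_p(0,I)$, let $U$ be uniform on the unit sphere with law $du$, and let $T>0$ satisfy $\nu T^2\sim\chi^2_{p+\nu}$, all independent. Write $h_a$ for the density of $aT$. By uniqueness of Laplace transforms, the family $\{h_a:a>0\}$ is complete. For a bounded Borel function $w(t,s,u)$, define
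$$Q_\gamma w=Ew(\theta,\sigma T/\rho,U),\qquad K_\gamma w=Ew(\theta+\sigma Z-c\sigma TU,\sigma T,U).$$
We regard $Q_\gamma$ and $K_\gamma$ as probability measures, with mixtures $\mu Q$ and $\pi K$. The norm $\|\cdot\|$ is the total variation norm.

**Lemma A1.** *Let $C^{\delta w}$ include $t$ when $x=t$ or $|x-t|\le s\{c+\delta w(t,s,(x-t)/|x-t|)\}$. Put $\beta=p\omega_pc^{p-1}E(S/\sigma)^p$. As $\delta\downarrow0$, uniformly in $\gamma$,*
$$P_\gamma(C^{\delta w})=1-\alpha+\delta\beta k_0Q_\gamma w+o(\delta),\qquad v_\gamma(C^{\delta w})=v_0+\delta\beta K_\gamma w+o(\delta).$$

**Proof.** Substitute $x=t+rsu$. Each quantity becomes an integral of $\int_0^{c+\delta w}D(r)\,dr$. For coverage, $t=\theta$, the outer integral is over $(s,u)$, and
$$D(r)=p\omega_pr^{p-1}s^pf_\sigma(rsu,s).$$
For size, the outer integral is over $(t,s,u)$, and
$$D(r)=p\omega_pr^{p-1}(s/\sigma)^pf_\sigma(t+rsu-\theta,s).$$
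At $r=c$, the first function is $\beta k_0h_{\sigma/\rho}(s)$, and the second is $\beta$ times the density of $K_\gamma$.

Replacing $D(r)$ by $D(c)$ between $c$ and $c+\delta w$ causes an error of at most
$$\int_{|r-c|\le\delta\sup|w|}\|D(r)-D(c)\|_1\,dr .$$
By a change of location and scale, the integrand does not depend on $\gamma$. It tends to zero as $r\to c$, by Scheffé's lemma. ∎

Taking $w\equiv1$ or $w\equiv-1$ shows that $C^0$ is not $k$-minimax if $k\ne k_0$.

**Lemma A2.** *Under the first hypothesis of Theorem A1, there are priors $\pi_n$ and regular priors $\mu_n$ on $\Omega$ with*
$$\|\mu_nQ-\pi_nK\|\to0.\tag{A.1}$$
*If $C^0$ is $k_0$-minimax, this holds with $\mu_n=\pi_n$.*

**Proof.** Suppose $\|\mu Q-\pi K\|\ge2\eta$ for all $\pi$ and all regular $\mu$, where $0<\eta\le1$. These differences form a convex subset of $L^1(dt\,ds\,du)$. By the Hahn–Banach theorem there is a Borel $w$ with $|w|\le1$ and
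$$\int Q_\gamma w\,d\mu-\int K_\gamma w\,d\pi\ge2\eta$$
for all such pairs. If there is no regular prior, take $w=0$.

Let $b=\sup_\Omega K_\gamma w$. No regular prior is concentrated on $\{\gamma:Q_\gamma w<b+2\eta\}$. Redefine $w=3$ for $t$ in the null set given by Lemma 2.1. This leaves every $K_\gamma w$ unchanged and makes $Q_\gamma w\ge b+2\eta$ throughout $\Omega$. Lemma A1, applied to $w-b-\eta$, now gives a nonrandomized procedure with $P_*>1-\alpha$ and $v^*<v_0$.

Similarly, suppose $\|\pi Q-\pi K\|\ge\eta$ for all regular $\pi$. Separation and the same repair give a bounded $w$ with $Q_\gamma w-K_\gamma w\ge\eta$ throughout $\Omega$. By Lemma A1, $C^{\delta w}$ has smaller maximum $k_0$-risk than $C^0$ for small $\delta$. ∎

Regard $G=R^p\times(0,\infty)$ as a group with product $(\theta,\sigma)(y,a)=(\theta+\sigma y,\sigma a)$, and let $*$ denote convolution of measures on $G$. Write $\Lambda_n\approx\Lambda_n'$ if $\|\Lambda_n-\Lambda_n'\|\to0$. This relation is preserved by convolution on the right with a probability measure.

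Let $q$ be the law of $(0,T/\rho)$ and $\kappa_u$ the law of $(Z-cTu,T)$. Then (A.1) states that $\int\|\mu_n*q-\pi_n*\kappa_u\|\,du\to0$. Since $u\mapsto\kappa_u$ is norm continuous, the integrands are equicontinuous. Hence
$$\mu_n*q\approx\pi_n*\kappa_u\qquad\text{for every unit vector }u.\tag{A.2}$$

**Lemma A3.** *Under* (A.2), *$\pi_n*\zeta\approx\pi_n*\zeta'$ whenever $\zeta$ and $\zeta'$ are absolutely continuous probability measures on $G$ with the same scale marginal.*

**Proof.** The absolutely continuous finite signed measures $\zeta$ with $\|\pi_n*\zeta\|\to0$ form a closed subspace $\mathcal I$ of $L^1(G)$. It is stable under right translation and contains every $\kappa_u-\kappa_{-u}$. By the Hahn–Banach theorem, it suffices to show that a bounded Borel function $w(y,a)$ annihilating $\mathcal I$ is almost everywhere a function of $a$ alone.

Put
$$\tilde w(y,a)=Ew(y+Z,a),\qquad \Phi(z,a)=\int\tilde w(sz,s)h_a(s)\,ds .$$
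The integral of $w$ against the right translate of $\kappa_u$ by $(y,a)$ is $\Phi((y-cu)/a,a)$. So $\Phi(\cdot,a)$ has period $2cu/a$ for every unit vector $u$. Also,
$$|\Phi(z,a)-\Phi(z,a')|\le\sup|w|\,\|h_a-h_{a'}\|_1$$
uniformly in $z$.

Fix a real number $d$. For large integers $j$, define $a_j$ by $2cj(1/a-1/a_j)=d$. Then $a_j\to a$, and
$$\begin{aligned}\Phi(z,a)&=\Phi(z+2cju/a,\,a)=\Phi(z+2cju/a,\,a_j)+o(1)\\&=\Phi(z+du,\,a_j)+o(1)=\Phi(z+du,\,a)+o(1).\end{aligned}$$
Thus $\Phi$ does not depend on $z$.

By completeness of $\{h_a\}$, for each $z$ we have $\tilde w(sz,s)=\tilde w(0,s)$ for almost every $s$. Using a countable dense set of $z$ and the continuity of $\tilde w(\cdot,s)$, we find that $\tilde w(\cdot,s)$ is constant for almost every $s$. Completeness of the normal location family finishes the proof. ∎

**Proof of Theorem A1.** Take the priors of Lemma A2. Let $\xi$ be the law of $(Y,1)$ and $\psi$ the law of $(0,A)$, where $Y$ and $A$ are independent and have arbitrary densities. Then $\xi*\psi$ is the law of $(Y,A)$. Let $H$ be the law of $(0,T)$ and $J$ the point mass at $(0,1/\rho)$, so that $q=J*H$.

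By (A.2) and Lemma A3, $\pi_n*\xi*H\approx\mu_n*J*H$. The integrable functions $\psi$ on the scale subgroup for which $\|(\pi_n*\xi-\mu_n*J)*\psi\|\to0$ form a closed subspace containing every $h_a$. By completeness and the Hahn–Banach theorem, this subspace is the whole space. Therefore
$$\pi_n*\xi*\psi\approx\mu_n*J*\psi\qquad\text{for all }\xi,\psi.\tag{A.3}$$

Fix $\epsilon$ and choose $\psi$ so that $|\log A|<\epsilon$. Let $\xi_1$ and $\xi_2$ be uniform on the open balls about zero of radii $\epsilon e^{-\epsilon}$ and $e^\epsilon/\epsilon$. Put $\Lambda_n=\pi_n*\xi_2*\psi$. This is a mixture of uniform distributions on sets $B\times\{\tau\}$, where $B$ is a ball of radius at least $\tau/\epsilon$. Consequently, if an analytic set $E\subset G$ has $\Lambda_n(E)\to1$, then
$$\{t:(t,\tau)\in E\}\text{ is }(\epsilon,\tau)\text{-full for some }\tau.\tag{A.4}$$

By (A.3),
$$\Lambda_n\approx\mu_n*J*\psi\approx\pi_n*\xi_1*\psi .$$
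The second of these measures is concentrated on $\{(t,s):t\in\Theta_\epsilon(\rho s)\}$, and the third on $\{(t,s):t\in\Theta^+_\epsilon(s)\}$. Applying (A.4) to the intersection proves (A).

Now suppose $C^0$ is $k$-minimax. We have seen that $k=k_0$, and we may take $\mu_n=\pi_n$. Convolve (A.3) on the right with $\xi_2*\psi'$, where $\psi'$ is another absolutely continuous law on the scale subgroup:
$$\pi_n*(\xi_2*\psi*\xi_2*\psi')\approx\pi_n*(J*\psi*\xi_2*\psi').$$
The measures in parentheses are absolutely continuous, with scale marginals $\psi*\psi'$ and $\psi*J*\psi'$. Lemma A3 therefore gives $\Lambda_n*\psi'\approx\Lambda_n*J*\psi'$. We can make $\|\psi*\psi'-\psi\|$ arbitrarily small, so $\Lambda_n\approx\Lambda_n*J$.

Iterating and using (A.3), we obtain for each $j\ge1$
$$\Lambda_n\approx\Lambda_n*J^{*(j-1)}\approx\pi_n*\psi*J^{*j}.$$
The last measure is concentrated on $\{(t,s):t\in\Theta_\epsilon(\rho^js)\}$. Applying (A.4) to the intersection of these sets over $1\le j\le m$ proves (K). ∎
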